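# Nearly conjugate difference vectors for minimization of convex quartic polynomials with $O(N\log N+\sqrt N\log(1/\varepsilon))$ gradient evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract:**
A deterministic variable metric method is proposed that extends the main consequence of quadratic termination to degree four. For any convex polynomial of degree at most four in $N$ variables that attains its minimum, it reduces the initial error in the function value by a factor $\varepsilon$ with $O(N\log N+\sqrt N\log(1/\varepsilon))$ gradient evaluations. The constant is absolute, and no information about the coefficients is required. Among deterministic methods this is optimal up to the factor $\log N$ for $e^{-\sqrt N}\le\varepsilon\le1/2$. The proof shows that at most $2N$ difference vectors are ever stored, and that a previous quasi-Newton condition needs re-evaluation only when its age has grown by a third. The bound also holds for convex functions with bounded fourth derivative and quartic growth, if Hessian-vector products are available; the constant then depends on the ratio of these two bounds. We assume exact arithmetic, and the method stores $O(N^2)$ numbers.

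**Keywords:**
Unconstrained minimization, variable metric methods, conjugate directions, quadratic termination, convex quartic polynomials, oracle complexity

## 1 Introduction

We study the number of evaluations needed for the problem

$$\min f(x):\ x\in\mathcal R^N,\qquad N\ge2,$$

where $f$ is convex and attains its minimum $f^*$ at a point $x^*$. Given $x_0$ and $0<\varepsilon\le1/2$, we seek a point $x$ with

$$f(x)-f^*\le\varepsilon\,(f(x_0)-f^*).\tag{1.1}$$

Variable metric methods learn the curvature of $f$ from differences $s$ of points and $y$ of gradients, stored as columns of matrices $S$, $Y$. Vlček and Lukšan [22] correct these vectors in the BNS method [4] so that $S^TY$ becomes nearly diagonal. For a strictly convex quadratic, their vectors become conjugate and all stored quasi-Newton conditions hold without exact line searches. This is valuable because $N$ conjugate pairs determine the Hessian, so the cost of minimization does not depend on the coefficients. For other functions an old pair describes a Hessian that is no longer current, and [22] decides by empirical tests which corrections to make.

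We ask how long a previous quasi-Newton condition remains usable, and whether keeping such conditions gives anything like termination beyond quadratics. The first case is that of convex quartic polynomials. They have about $N^4/24$ coefficients, so identifying $f$ takes order $N^3$ gradients. The Hessian $G(x)=\nabla^2f(x)$ can be arbitrarily ill-conditioned, and singular at $x^*$. We prove that (1.1) can nevertheless be reached with

$$O\big(N\log N+\sqrt N\log(1/\varepsilon)\big)\tag{1.2}$$

gradient evaluations, with an absolute constant. Thus the cost of order $N$ is paid only logarithmically many times, and not once per digit. With another value of one parameter, the method needs $O(N)$ evaluations for $\varepsilon\ge N^{-a}$ and any fixed $a$, which is optimal among deterministic methods.

The proof applies to the following larger class.

**Assumption 1.1.** *Function $f$ is convex, four times continuously differentiable and has a minimizer $x^*$. There are a convex homogeneous quartic polynomial $P$ (possibly zero) and a known number $\kappa\ge1$ such that for all $x,h$*

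$$|D^4f(x)[h,h,h,h]|\le24P(h),\qquad P(x-x^*)\le\kappa\,(f(x)-f^*).\tag{1.3}$$

An *evaluation* is the computation of one of the vectors $\nabla f(x)$, $G(x)v$, $\nabla P(v)$. For a convex quartic we can take $\kappa=3$, and every evaluation reduces to at most four gradients of $f$ (Lemma 2.1). Taking a multiple of $|h|^4$ for $P$ covers convex functions with bounded fourth derivative and quartic growth. The Lipschitz constant of the gradient plays no role.

Known termination results, e.g. [2], [13], concern quadratics. Cutting-plane methods, see [9], need $O(N\log(R/\varepsilon))$ gradients, where $R$ depends on a given region containing $x^*$. For rational convex polynomials, Slot, Steurer and Wiedmer [21] bound the size of such a region in terms of the encoding length. This gave the first polynomial-time algorithm, which was new already for degree four. The global bounds for the BFGS method in [5], [10], [20] involve smoothness or self-concordance constants and the initial matrix. Methods designed for quartic problems either solve linear systems with Hessians [3], [19], or have a rate governed by a quartic condition number [7]. Lazy updating [6] reuses a Hessian for several steps, but then recomputes all of it. Apart from identifying all coefficients, we know of no earlier coefficient-free bound for convex quartics in which the factor of $\log(1/\varepsilon)$ is smaller than $N$ by a power of $N$.

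Several ingredients are borrowed:

- Bounding the third derivative by convexity is due to Nesterov [18], and the function $\sqrt P$ is used in [7].
- Rank-one rounding of a norm follows Khachiyan [12].
- Answering a failed step by a change of the metric appears in [14].
- Our direction vectors come from Nesterov's accelerated scheme [17].
- Combinations of several gradient differences are used in multi-step methods [8].

The main new steps are Theorems 2.1 and 3.1.

Section 2 estimates the error of a quasi-Newton condition obtained at an earlier point. Section 3 describes the method and bounds the number of stored vectors. Section 4 counts the evaluations.

Throughout, $C$ and $c$ denote positive constants that depend only on $\kappa$ and may change between occurrences.

## 2 Quasi-Newton conditions from previous points

Section 2.1 collects consequences of Assumption 1.1. In Section 2.2 we use them to compare $G(x)$ with $G_*=G(x^*)$.

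### 2.1 Basic estimates

**Lemma 2.1.** *A convex polynomial $f$ of degree at most four that has a minimizer satisfies Assumption 1.1, with its quartic part as $P$ and $\kappa=3$. If $y(t)=\nabla f(x+tv)-\nabla f(x)$, then*

$$G(x)v=\tfrac16\big(6y(1)-2y(-1)-y(2)\big),\qquad\nabla P(v)=\tfrac16\big(y(2)-3y(1)-y(-1)\big).$$

**Proof.** The form $P(h)=\lim_{t\to\infty}f(th)/t^4$ is convex, and $D^4f(x)[h,h,h,h]=24P(h)$. Write $f(x^*+th)-f^*=\alpha t^2/2+\beta t^3+\gamma t^4$, where $\gamma=P(h)$. The second derivative in $t$ is nonnegative, so $\beta^2\le4\alpha\gamma/3$. Hence

$$f(x^*+h)-f^*\ge\alpha/2-2\sqrt{\alpha\gamma/3}+\gamma\ge\gamma/3.$$

The two formulas follow from $y(t)=tG(x)v+t^2w+t^3\nabla P(v)$, where $w$ does not depend on $t$. □

The function $|h|_P=P(h)^{1/4}$ is the gauge of the symmetric convex set $\{P\le1\}$, so it is a seminorm. By the polarization formula, both $W=D^4f(x)$ and $W=D^4P$ satisfy

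$$|W[h_1,h_2,h_3,h_4]|\le C\,|h_1|_P|h_2|_P|h_3|_P|h_4|_P.\tag{2.1}$$

For positive semidefinite $A$ and $\rho>0$ we write

$$|h|_A^2=h^TAh,\qquad\|h\|_{x,\rho}^2=|h|^2_{G(x)}+\rho|h|_P^2,\qquad\|h\|_\rho=\|h\|_{x^*,\rho}.$$

**Lemma 2.2.** *The following statements hold for all $x,s,v,h$.*

*(a) $|D^3f(x)[s,v,v]|\le C|s|_P|v|_P|v|_{G(x)}$.*

*(b) $f(x+h)\le f(x)+\nabla f(x)^Th+C\big(|h|^2_{G(x)}+P(h)\big)$.*

*(c) If $f(x)-f^*\le\rho^2$, then $\|x-x^*\|_\rho\le C\rho$.*

*(d) The subspace $V=\{s:|s|_{G(x)}=|s|_P=0\}$ does not depend on $x$, and $f$ is constant along it.*

**Proof.** By convexity, Taylor's formula and (2.1), for all real $t$,

$$0\le|v|^2_{G(x+ts)}\le|v|^2_{G(x)}+tD^3f(x)[s,v,v]+Ct^2|s|_P^2|v|_P^2.$$

The discriminant of the right side gives (a). Taylor's formula and (a) then give

$$\big|f(x+h)-f(x)-\nabla f(x)^Th-\tfrac12|h|^2_{G(x)}\big|\le C|h|_P^2|h|_{G(x)}+P(h),\tag{2.2}$$

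which implies (b).

For (c), put $u=x-x^*$. By (1.3), $|u|_P^2\le C\rho$. Using (2.2) at $x^*$ we get $|u|^2_{G_*}\le C\rho^2+C\rho|u|_{G_*}$, so $|u|_{G_*}\le C\rho$.

If $|s|_{G(x)}=|s|_P=0$, then $f$ is affine on the line $x+ts$ by (2.2). Being bounded below, it is constant there. A convex function that is constant on a line is constant on all parallel lines, which proves (d). □

Until Section 4 we suppose $V=\{0\}$, so that every $\|\cdot\|_{x,\rho}$ is a norm.

**Lemma 2.3.** *(a) The function $\omega(h)=|h|_P^2$ is convex and differentiable, and*

$$\omega(v+s)\le\omega(v)+\nabla\omega(v)^Ts+C|s|_P^2.$$

*(b) If $\xi_i$ are independent standard normal variables, then $\mathrm E\,|\sum_i\xi_is_i|_P^2\le C\sum_i|s_i|_P^2$.*

**Proof.** (a) The square of a seminorm is convex. We have $\nabla\omega(v)=\nabla P(v)/(2|v|_P^2)$ if $P(v)>0$, and $\nabla\omega(v)=0$ otherwise. In both cases $|\nabla\omega(v)^Ts|\le2|v|_P|s|_P$. The claim for $|s|_P\ge|v|_P$ follows from the triangle inequality. For $|s|_P<|v|_P$, concavity of the square root and (2.1) give

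$$\omega(v+s)-\omega(v)\le\frac{P(v+s)-P(v)}{2|v|_P^2}\le\frac{\nabla P(v)^Ts+C|v|_P^2|s|_P^2}{2|v|_P^2}.$$

(b) The formula for Gaussian fourth moments and (2.1) give

$$\mathrm E\,P\Big(\sum_i\xi_is_i\Big)=\tfrac18\sum_{i,l}D^4P[s_i,s_i,s_l,s_l]\le C\Big(\sum_i|s_i|_P^2\Big)^2.$$

It remains to use Jensen's inequality. □

### 2.2 Error of a previous condition

The next estimate depends on $s$ only through $|s|_P$, and not through $\|s\|_\rho$. If the curvature along $s$ is large compared with $\rho|s|_P^2$, the pair $(s,G(x)s)$ is therefore more accurate than the level $\rho$ requires. It can then be used at lower levels too.

**Theorem 2.1.** *Let $f(x)-f^*\le\rho^2$. Then for all $s,h$*

$$|s^T(G(x)-G_*)h|\le C\sqrt\rho\,|s|_P\,\|h\|_\rho,\tag{2.3}$$

$$c\|h\|_\rho\le\|h\|_{x,\rho}\le C\|h\|_\rho.\tag{2.4}$$

**Proof.** Let $u=x-x^*$. By homogeneity we may suppose $\|h\|_\rho=\rho$. By Lemma 2.2(c), each of the vectors $v=u,\ h,\ u\pm h$ satisfies $|v|_{G_*}\le C\rho$ and $|v|_P\le C\sqrt\rho$. Taylor's formula and (2.1) give

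$$\big|s^T(G(x)-G_*)h-D^3f(x^*)[s,u,h]\big|\le C|s|_P|h|_P|u|_P^2\le C\rho^{3/2}|s|_P.$$

Further,

$$4D^3f(x^*)[s,u,h]=D^3f(x^*)[s,u+h,u+h]-D^3f(x^*)[s,u-h,u-h].$$

By Lemma 2.2(a), both terms on the right are at most $C\rho^{3/2}|s|_P$ in absolute value. This proves (2.3).

Taking $s=h$ in (2.3) and using $\sqrt\rho|h|_P\le\|h\|_{x,\rho}$, we obtain

$$\big|\|h\|^2_{x,\rho}-\|h\|^2_\rho\big|\le C\|h\|_{x,\rho}\|h\|_\rho,$$

which implies (2.4). □

## 3 Method that reuses previous difference vectors

The method works in stages $k=0,1,\dots$ and has a parameter $\Lambda\ge8$. Stage $k$ has a base point $x_k$, Hessian $G_k=G(x_k)$ and level $\rho_k=\rho_0\Lambda^{-k}$. We shall maintain

$$f(x_k)-f^*\le\rho_k^2.\tag{3.1}$$

Section 3.1 describes the stored information, and Section 3.2 bounds the number of its updates. Sections 3.3 and 3.4 compute the direction vectors and $\rho_0$. The complete algorithm is in Section 3.5. The constants $K,L,C_1,C_2,C_3,t$ that appear in it depend only on $\kappa$ and are fixed in the proofs.

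### 3.1 Stored information

We store pairs $(s_i,y_i)$ and a positive semidefinite matrix $M$. Initially there are no pairs and $M=0$. With $Y=[y_1,y_2,\dots]$, the metric in stage $k$ is

$$B=YY^T+\Lambda\rho_kM.$$

If $S^TY=I$ held exactly, the first term would satisfy all previous quasi-Newton conditions, $YY^TS=Y$. This is the counterpart of the term $\bar S\bar S^T$ in formula (2.6) of [22]. We do not enforce conjugacy. An approximate form of it follows from storing only the steps that fail a test.

**Procedure 3.1** *(Test and update)*

*Given:* A vector $s$.

*(i):* If $|s|_P^2>\Lambda|s|_M^2$, set $z=\nabla P(s)/(4|s|_P^3)$ and $M:=M+zz^T$. If the total number of such updates is now a multiple of $N$, set $M:=M/2$. Return "failed".

*(ii):* If $|s|^2_{G_k}>K\big(|Y^Ts|^2+\rho_k|s|_P^2\big)$, store the new pair $s_i=s/|s|_{G_k}$, $y_i=G_ks_i$. Return "failed".

*(iii):* If neither condition holds, return "passed".

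The procedure takes $O(1)$ evaluations, since $P(s)=s^T\nabla P(s)/4$. A vector that passes satisfies

$$\|s\|^2_{x_k,\rho_k}\le(K+1)|s|_B^2.\tag{3.2}$$

The vectors $s_i$ never change. The vectors $y_i$ are renewed at the beginning of a stage by the following rule.

**Procedure 3.2** *(Renewal in stage $k$)*

For every pair stored in a stage $j<k$, let $\ell$ be the stage in which its $y_i$ was last computed. If $\ell-j<\frac34(k-j)$, set $y_i:=G_ks_i$.

Thus, during stage $k$, all pairs that originate in stage $j\le k$ satisfy

$$y_i=G_{\ell(j,k)}s_i,\qquad\text{where}\quad j+\tfrac34(k-j)\le\ell(j,k)\le k.\tag{3.3}$$

The ages at which a pair is renewed grow by a factor greater than $4/3$. In $J$ stages it is therefore renewed $O(\log(2+J))$ times.

### 3.2 Number of updates

**Lemma 3.1.** *At all times $|h|_M^2\le2N|h|_P^2$ for all $h$. The total number $\nu$ of updates in step (i) of Procedure 3.1 satisfies $\nu\le3N\log(3N^2\Lambda)/\log\Lambda$.*

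**Proof.** The vector $z$ is the gradient of $|\cdot|_P$ at $s$, so $z^Ts=|s|_P$ and $|z^Th|\le|h|_P$ for all $h$. The matrix $M$ is a combination of the matrices $zz^T$ with nonnegative weights. Because of the halving, the total weight is at most $2N$. This gives the first claim.

We now work modulo the subspace $\{P=0\}$, on which all $z$ vanish. On the quotient, $|\cdot|_P$ is a norm. By John's theorem [11], there is a positive definite form $E$ with $|h|_E^2\le|h|_P^2\le N|h|_E^2$. Put $\tilde M=M+E/\Lambda$. Initially $\tilde M=E/\Lambda$, and always $\tilde M\preceq3N^2E$.

Just before an update we have $|s|^2_{\tilde M}\le2|s|_P^2/\Lambda$. Hence $z^T\tilde M^{-1}z\ge(z^Ts)^2/|s|^2_{\tilde M}\ge\Lambda/2$, and the update multiplies $\det\tilde M$ by at least $\Lambda/2$. A halving divides $\det\tilde M$ by at most $2^N$, and there are at most $\nu/N$ halvings. Therefore $(\Lambda/4)^\nu\le(3N^2\Lambda)^N$. Finally, $\Lambda/4\ge\Lambda^{1/3}$. □

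**Lemma 3.2.** *Suppose that (3.1) holds for stages $0,\dots,k$, and let $j\le k$. Then for all $s,h$*

$$|s^T(G_{\ell(j,k)}-G_*)h|\le C\Lambda^{-(k-j)/4}\sqrt{\rho_j}\,|s|_P\,\|h\|_{\rho_k}.\tag{3.4}$$

**Proof.** Let $\ell=\ell(j,k)$. We use (2.3) at $x_\ell$ together with $\|h\|_{\rho_\ell}\le\sqrt{\rho_\ell/\rho_k}\,\|h\|_{\rho_k}$. This bounds the left side by $C\rho_\ell\rho_k^{-1/2}|s|_P\|h\|_{\rho_k}$. By (3.3),

$$\rho_\ell/\sqrt{\rho_j\rho_k}=\Lambda^{(k-j)/2-(\ell-j)}\le\Lambda^{-(k-j)/4}.\qquad\square$$

The next theorem replaces the fact that at most $N$ nonzero vectors can be conjugate with respect to a positive definite matrix. It uses the familiar principle that a matrix close to $I$ has large rank, see e.g. [1]. An entrywise bound on the errors (3.4) would be too weak, so we estimate them in the trace norm $\|\cdot\|_{\rm tr}$, the sum of the singular values.

**Theorem 3.1.** *There is $K\ge1$, depending only on $\kappa$, with the following property. If (3.1) holds for stages $0,\dots,\bar k$, then at most $2N$ pairs are stored in these stages altogether.*

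**Proof.** In this proof $C$ does not depend on $K$. Consider any moment at which $n$ pairs are stored. Let $S=[s_1,\dots,s_n]$, and let $S_j$ consist of the $n_j$ columns that originate in stage $j$. If $s_l$ was stored in stage $k$, then at that moment

$$s_l^TG_ks_l=1,\qquad\sum_{i<l}(y_i^Ts_l)^2\le1/K,\qquad\rho_k|s_l|_P^2\le1/K.\tag{3.5}$$

By (2.4) this also gives

$$\|s_l\|_{\rho_k}\le C.\tag{3.6}$$

Let $\Gamma=S^TG_*S$, which has rank at most $N$. Let $\hat\Gamma$ be the symmetric matrix whose block $(j,k)$ is $S_j^TG_{\ell(j,k)}S_k$ for $j\le k$. By (3.3), its entry $(i,l)$ with $i<l$ is the number $y_i^Ts_l$ in (3.5). Therefore

$$\|\hat\Gamma-I\|_F^2\le2n/K.\tag{3.7}$$

Consider the block $X=S_j^T(G_{\ell(j,k)}-G_*)S_k$ of $\hat\Gamma-\Gamma$, where $j\le k$. By the singular value decomposition, $\|X\|_{\rm tr}=\mathrm{Tr}(O^TX)$ for a matrix $O$ of spectral norm at most one. The matrix $\left[\begin{smallmatrix}I&O\\O^T&I\end{smallmatrix}\right]$ is positive semidefinite. Hence there are jointly Gaussian vectors $\xi,\eta$, each standard normal, with $\mathrm E\,\xi\eta^T=O$. By (3.4) and the Cauchy–Schwarz inequality,

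$$\|X\|_{\rm tr}=\mathrm E\,\xi^TX\eta\le C\Lambda^{-(k-j)/4}\big(\rho_j\,\mathrm E|S_j\xi|_P^2\big)^{1/2}\big(\mathrm E\|S_k\eta\|^2_{\rho_k}\big)^{1/2}.$$

Lemma 2.3(b), (3.5) and (3.6) give

$$\rho_j\,\mathrm E|S_j\xi|_P^2\le Cn_j/K,\qquad\mathrm E\|S_k\eta\|^2_{\rho_k}=\mathrm{Tr}(S_k^TG_*S_k)+\rho_k\,\mathrm E|S_k\eta|_P^2\le Cn_k.$$

We sum over all blocks and use $\sum_j\sqrt{n_jn_{j+a}}\le n$ and $\Lambda\ge8$. This yields

$$\|\hat\Gamma-\Gamma\|_{\rm tr}\le CK^{-1/2}\sum_{a\ge0}\Lambda^{-a/4}\sum_j\sqrt{n_jn_{j+a}}\le CK^{-1/2}n.\tag{3.8}$$

Let $\Pi$ be the orthogonal projector onto the null space of $\Gamma$. Then $\mathrm{Tr}\,\Pi\ge n-N$ and $\|\Pi\|_F\le\sqrt n$. By (3.7) and (3.8),

$$0=\mathrm{Tr}(\Pi\Gamma)\ge\mathrm{Tr}\,\Pi-\|\Pi\|_F\|\hat\Gamma-I\|_F-\|\hat\Gamma-\Gamma\|_{\rm tr}\ge n-N-CK^{-1/2}n.$$

Choosing $K$ so that $CK^{-1/2}\le1/2$, we obtain $n\le2N$. □

From now on $K$ has this value.

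**Corollary 3.1.** *If (3.1) holds for stages $0,\dots,k$, then throughout stage $k$*

$$|h|_B^2\le C\Lambda N\,\|h\|^2_{x_k,\rho_k}\quad\text{for all }h.\tag{3.9}$$

**Proof.** By (3.3)–(3.6), every stored pair satisfies

$$|y_i^Th|\le|s_i|_{G_*}|h|_{G_*}+C\|h\|_{\rho_k}\le C\|h\|_{\rho_k}.$$

There are at most $2N$ pairs. It remains to use Lemma 3.1 and (2.4). □

### 3.3 Direction vector

For a given vector $g$ we look for an approximate steepest descent direction in the norm $\|\cdot\|_{x_k,\rho_k}$. Put

$$\psi(h)=g^Th+\tfrac12\|h\|^2_{x_k,\rho_k},\qquad\gamma=\max\{g^Th:\|h\|_{x_k,\rho_k}\le1\}.$$

The minimum of $\psi$ is $-\gamma^2/2$, and it is attained at a vector $h^*$ of norm $\gamma$. A gradient of $\psi$ costs $O(1)$ evaluations. By Lemma 2.3(a) and (3.2), we can fix $L$ such that every $s$ that passes the test satisfies

$$\psi(w+s)\le\psi(w)+\nabla\psi(w)^Ts+\tfrac L2|s|_B^2\quad\text{for all }w.\tag{3.10}$$

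We apply an accelerated scheme to $\psi$. It is important that the scheme continues without a restart when $B$ increases.

**Procedure 3.3** *(Direction vector)*

*Given:* A vector $g$ and $T=\lceil C_1\sqrt{\Lambda N}\,\rceil$.

*(i):* Set $r=0$ and $d=p=0$.

*(ii):* If $B$ is singular, choose $s\ne0$ with $Bs=0$. Otherwise set $a=(r+1)/2$, $A=r(r+1)/4$ and

$$v=-B^{-1}p/L,\qquad w=(Ad+av)/(A+a),\qquad s=-B^{-1}\nabla\psi(w)/L.$$

*(iii):* Apply Procedure 3.1 to $s$. If $s$ fails, go to (i) when $M$ has just been halved, and to (ii) otherwise.

*(iv):* Set $d=w+s$, $p:=p+a\nabla\psi(w)$ and $r:=r+1$. If $r<T$ go to (ii), otherwise return $d$.

**Lemma 3.3.** *Let (3.1) hold for stages $0,\dots,k$. For a suitable $C_1$, Procedure 3.3 terminates and returns $d$ with $\psi(d)\le-\gamma^2/4$.*

**Proof.** A nonzero null vector of $B$ always fails, by (3.2). The number of failures is finite by Lemma 3.1 and Theorem 3.1, so the procedure terminates.

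Consider the computation after the last execution of (i), during which $B$ does not decrease. Let $a_i,w_i$, $1\le i\le r$, be the values of $a,w$ in the steps that have passed. Then $\sum_ia_i=A=r(r+1)/4$. Define

$$\varphi(h)=\tfrac L2|h|_B^2+\sum_{i=1}^ra_i\big(\psi(w_i)+\nabla\psi(w_i)^T(h-w_i)\big).$$

We claim that $A\psi(d)\le\inf\varphi$. This holds for $r=0$, and an increase of $B$ preserves it.

Suppose that $s$ passes. The vector $v$ minimizes $\varphi$. Put $q=\nabla\psi(w)$ and $\theta=q^TB^{-1}q/(2L)$. The minimum of the new function $\varphi$ is

$$\begin{aligned}\varphi(v)+a\psi(w)+aq^T(v-w)-a^2\theta&\ge A\big(\psi(w)+q^T(d-w)\big)+a\psi(w)+aq^T(v-w)-a^2\theta\\&=(A+a)\psi(w)-a^2\theta\\&\ge(A+a)\psi(w+s).\end{aligned}$$

The first inequality uses the induction hypothesis and convexity. The last one uses $a^2\le A+a$ and (3.10). This proves the claim.

By convexity, $\varphi(h^*)\le\frac L2|h^*|_B^2+A\psi(h^*)$. For $r=T$ we have $A\ge T^2/4$, so (3.9) gives

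$$\psi(d)\le-\gamma^2/2+CL\Lambda N\gamma^2/T^2.$$

This is at most $-\gamma^2/4$ if $C_1$ is large enough. □

### 3.4 Initial level

No bound on the initial error $e_0=f(x_0)-f^*$ is supplied, so the method computes one.

**Procedure 3.4** *(Initial level)*

*Given:* The point $x_0$ with $g_0=\nabla f(x_0)\ne0$.

*(i):* Compute the $N$ columns of $G_0$.

*(ii):* If $G_0+M$ is singular, choose $s\ne0$ in its null space. Otherwise find $\tau>0$ with $\tau^2=g_0^T(G_0+\tau M)^{-1}g_0$, and set $s=-(G_0+\tau M)^{-1}g_0$.

*(iii):* Apply step (i) of Procedure 3.1 to $s$. If $M$ was updated go to (ii), otherwise return $\rho_0=C_3\sqrt N\,\tau$.

The equation for $\tau$ has exactly one solution, because its right side is positive, continuous and nonincreasing.

**Lemma 3.4.** *For a suitable $C_3$, Procedure 3.4 terminates with $e_0\le\rho_0^2\le C\Lambda Ne_0$.*

**Proof.** A null vector in (ii) has $|s|_P>0=|s|_M$, since $V=\{0\}$, so it causes an update. Termination follows from Lemma 3.1. The final $s$ satisfies

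$$-g_0^Ts=|s|^2_{G_0}+\tau|s|_M^2=\tau^2,\qquad|s|_P^2\le\Lambda|s|_M^2\le\Lambda\tau.$$

By Lemma 2.2(b), $f(x_0+\alpha s)-f(x_0)\le\tau^2(-\alpha+C\alpha^2+C\alpha^4\Lambda^2)$. Taking $\alpha=c/\Lambda$ gives $\tau^2\le C\Lambda e_0$.

Now let $u=x_0-x^*$. Lemma 2.2(c) and (2.4) with $\rho=\sqrt{e_0}$ give $|u|^2_{G_0}\le Ce_0$ and $|u|_P^2\le C\sqrt{e_0}$. By convexity, the Cauchy–Schwarz inequality and Lemma 3.1,

$$e_0^2\le(g_0^Tu)^2\le\tau^2\big(|u|^2_{G_0}+\tau|u|_M^2\big)\le C\tau^2\big(e_0+N\tau\sqrt{e_0}\big).$$

If $\tau^2\le e_0$, this implies $e_0\le CN\tau^2$. Otherwise that inequality is trivial. □

### 3.5 Implementation

**Algorithm 3.5**

*Data:* A starting point $x_0$, a parameter $\Lambda\ge8$ and a number $J$ of stages.

*Step 0: Initiation.* If $\nabla f(x_0)=0$, stop. Set $M=0$ and $k=0$, with no pairs stored. Compute $\rho_0$ by Procedure 3.4.

*Step 1: Renewal.* Apply Procedure 3.2 and set $x=x_k$.

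*Step 2: Descent steps.* Repeat $\lceil C_2\Lambda^2\rceil$ times: compute $d$ by Procedure 3.3 with $g=\nabla f(x)$, and set $x:=x+td$.

*Step 3: New level.* Set $x_{k+1}=x$, $\rho_{k+1}=\rho_k/\Lambda$ and $k:=k+1$. If $k<J$ go to Step 1, otherwise return $x_k$.

**Lemma 3.5.** *For suitable $t\in(0,1]$ and $C_2$, inequality (3.1) holds for every $k$.*

**Proof.** For $k=0$ this is Lemma 3.4. Suppose that it holds up to stage $k$, and write $\rho=\rho_k$ and $\|\cdot\|=\|\cdot\|_{x_k,\rho}$. Let $x$ be a point in Step 2 with $e=f(x)-f^*\le\rho^2$. By (2.4), the norms $\|\cdot\|$, $\|\cdot\|_\rho$ and $\|\cdot\|_{x,\rho}$ agree up to constant factors. We also have $P(h)\le\|h\|^4/\rho^2$, and $\|x-x^*\|\le C\rho$ by Lemma 2.2(c).

Convexity gives $e\le g^T(x-x^*)\le C\gamma\rho$. For $\|h\|\le\rho$, convexity and Lemma 2.2(b) at $x^*$ give $g^Th\le f(x+h)-f^*\le C\rho^2$. Hence

$$ce/\rho\le\gamma\le C\rho.$$

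Since $\psi(d)\le0$, we have $\|d\|\le2\gamma\le C\rho$, and so $P(d)\le C\|d\|^2$. Fix $t\le1$ so small that $Ct\le1/2$ in the following line. By Lemmas 2.2(b) and 3.3,

$$f(x+td)-f(x)\le tg^Td+Ct^2\|d\|^2\le t\psi(d)\le-t\gamma^2/4\le-ce^2/\rho^2.$$

Thus the error does not increase. As long as it is positive, its reciprocal grows by at least $c/\rho^2$ in each step. With $C_2=1/c$, the error at the end of Step 2 is at most $\rho^2/\Lambda^2=\rho_{k+1}^2$. □

## 4 Number of evaluations

**Theorem 4.1.** *Let Assumption 1.1 hold, and let $\Lambda\ge8$, $0<\varepsilon\le1/2$ and $\lambda=\log(N/\varepsilon)/\log\Lambda$. Algorithm 3.5, preceded by the removal of the subspace $V$, finds a point satisfying (1.1) with at most*

$$C\Big[N\Big(1+\frac{\log N}{\log\Lambda}\Big)+N\log(2+\lambda)+\Lambda^{5/2}\sqrt N\,(1+\lambda)\Big]\tag{4.1}$$

*evaluations, where $C$ depends only on $\kappa$.*

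**Proof.** First let $V=\{0\}$. By Lemmas 3.4 and 3.5,

$$f(x_J)-f^*\le C\Lambda^{1-2J}Ne_0.$$

Hence (1.1) holds for a number $J\le C(1+\lambda)$ of stages that is known in advance. The evaluations are of the following kinds.

- Procedure 3.4 uses $O(N)$ evaluations apart from its updates.
- Every failed test, including the computation of the tested vector, costs $O(1)$. There are at most $\nu+2N$ failures in the whole run.
- Each of the at most $2N$ pairs is renewed $O(\log(2+J))$ times.
- Step (i) of Procedure 3.3 is executed at most $J\lceil C_2\Lambda^2\rceil+\nu/N$ times. Each execution is followed by at most $T$ steps that pass, at cost $O(1)$ each.

Together with Lemma 3.1, which also gives $\nu/N\le C(1+\lambda)$, this proves (4.1).

In general we first determine $V$. Compute $G_0$, and start with $V'=\{0\}$ and $M'=0$. While $\ker(G_0+M')\ne V'$, choose $s\in\ker(G_0+M')\setminus V'$. If $P(s)=0$, enlarge $V'$ by $s$. Otherwise add $\nabla P(s)\nabla P(s)^T$ to $M'$. We always have $V'\subset V\subset\ker(G_0+M')$, and each pass reduces the difference of the outer dimensions. Thus $V$ is found with $O(N)$ evaluations.

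By Lemma 2.2(d), the restriction of $f$ to $x_0+V^\perp$ has the same minimum and satisfies Assumption 1.1 with the same $\kappa$. We apply the algorithm to this restriction. All proofs above use $N$ only as an upper bound on the dimension. □

**Corollary 4.1.** *Let $f$ be a convex polynomial of degree at most four that attains its minimum. A deterministic method that is given only $x_0$, $\varepsilon$ and access to $\nabla f$ reaches (1.1) with*

*(a) $O\big(N\log N+\sqrt N\log(1/\varepsilon)\big)$ gradient evaluations for $\Lambda=8$;*

*(b) $O\big(N(1+\log(1/\varepsilon)/\log N)\big)$ gradient evaluations for $\Lambda=8N^{1/5}$.*

*The constants are absolute. Under Assumption 1.1 the same bounds hold for the number of evaluations, with constants depending on $\kappa$.*

**Proof.** We use Lemma 2.1 and (4.1). For (a), note that $N\log(2+\lambda)\le N\log N+2+\lambda$. For (b), note that $\Lambda^{5/2}\sqrt N=O(N)$ and $\lambda=O(1+\log(1/\varepsilon)/\log N)$. □

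Order $N$ evaluations are needed already for quadratics. This is classical, see [15], [16], and we include the short argument for criterion (1.1).

**Lemma 4.1.** *For every deterministic method that evaluates $f$ and $\nabla f$ at $m\le(N-3)/2$ points, there is a strictly convex quadratic on which its output violates (1.1) with $\varepsilon=1/2$.*

**Proof.** We may take $x_0=0$. Let $\xi_i=u_i^Tx$ for an orthonormal basis $u_1,\dots,u_N$, and put

$$f(x)=\tfrac12\sum_{i<N}(\xi_i-\xi_{i+1})^2+\frac{\xi_N^2}{2N}-\xi_1.$$

Then

$$f(x)-f^*=\tfrac12\sum_{i<N}(\xi_i-\xi_{i+1}-1)^2+\frac{(\xi_N-N)^2}{2N}.$$

Hence $f(0)-f^*<N$, while $f(x)-f^*\ge N/2$ whenever $\xi_N=0$.

We choose the basis during the run, starting with any $u_1$. For the $i$-th point, choose $u_{2i}$ so that the point lies in $\mathrm{span}(u_1,\dots,u_{2i})$, and then choose any further basis vector $u_{2i+1}$. The value and the gradient at this point are determined by $u_1,\dots,u_{2i+1}$. Finally, choose $u_{2m+2}$ so that the output lies in $\mathrm{span}(u_1,\dots,u_{2m+2})$. Since $2m+2<N$, the output has $\xi_N=0$. □

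Consequently, among deterministic methods for convex quartics, bound (a) is optimal up to the factor $\log N$ for $e^{-\sqrt N}\le\varepsilon\le1/2$. Bound (b) is optimal up to a constant for $N^{-a}\le\varepsilon\le1/2$ and any fixed $a$.

The results count evaluations in exact arithmetic. The remaining work consists of operations with matrices of order $N$ and the scalar equations in Procedure 3.4. The method stores $O(N^2)$ numbers, so it is not a limited-memory method, and it has not been tested numerically. We do not know whether the factor $\sqrt N$ in (1.2) can be reduced, or whether a similar bound holds for convex polynomials of degree six.
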